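\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\erfc}{erfc}
\begin{document}

\title{Flux dependence of scattering phase shifts and the exact Thouless conductance of DMPK wires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the joint law of the eigenvalues of the transfer matrix in the isotropic (DMPK) model of a disordered wire, in the unitary and orthogonal classes, for any length and any number $N$ of channels. It is a Pfaffian built from the laws for one and two channels. The eigenvalues on the unit circle mark the magnetic fluxes at which a scattering phase shift vanishes. In the unitary class we find all correlation functions of these fluxes, and show that the number of Bloch waves of the periodically repeated wire is twice a sum of $N$ independent Bernoulli variables. In the orthogonal class we express the mean absolute level curvature of the wire closed into a ring as a finite sum of error functions. For this model the formula proves the Thouless relation, including its constant and its ballistic correction, and shows what replaces it under localization.
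\end{abstract}
\maketitle

A disordered conductor can be probed in two ways. One can attach leads and record its scattering matrix, or one can close it into a ring, thread the ring by a magnetic flux and watch the energy levels move. The eigenphases of the scattering matrix, or phase shifts, connect the two descriptions: the ring has a level exactly when a phase shift vanishes.

For a chaotic cavity with broken time-reversal symmetry (TRS), Fyodorov and Sommers \cite{FS} found the correlation function of phase shifts at two values of an external parameter. From it they obtained the distributions of parametric derivatives and of delay times. They mentioned the flux as a parameter of physical interest, and named two open directions: preserved TRS, and disordered systems in which localization changes the statistics \cite{JP}. For cavities the first has long been settled \cite{later}. Here we take up both, for the flux dependence in a disordered wire.

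Behind this question stands the proposal of Edwards and Thouless \cite{ET}, on which the scaling theory of localization was built. It says that the response of the levels to the flux, in units of their mean spacing $\Delta$, measures the conductance $g$. In a good metal it is supported by perturbation theory and by the zero-dimensional $\sigma$-model \cite{metal}. The latter gives $\langle g\rangle=\pi\langle|E_n''|\rangle/\Delta$ for the level curvatures \cite{FS95,BHMM}, and corrections to their distribution have been studied in powers of $1/g$ \cite{KK}. Braun {\it et al.} \cite{BHMM} confirmed the relation numerically. They also observed that it extends to ballistic samples with $N$ channels if $g$ is replaced by $g/(1-g/N)$. For the number of Bloch waves of a periodically repeated sample, semiclassical arguments give a growth like $\sqrt g$ \cite{Faure}. To our knowledge, exact results on these quantities that cover localization are confined to a single channel \cite{oneD}.

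The open wire is much better understood. In the isotropic model of Dorokhov, Mello, Pereyra and Kumar (DMPK) \cite{DMPK,Been} the transfer matrix performs a Brownian motion on a Lie group. The law of its {\it singular values} is known \cite{BR}, and so is the mean conductance of a thick wire of any length \cite{Z}. The ring depends instead on the {\it eigenvalues} of the transfer matrix. Theorem 1 gives their joint law in the DMPK model. Theorem 2 extracts the parametric correlations of all orders for broken TRS. Theorem 3 gives the mean absolute level velocity for broken TRS and the mean absolute curvature for preserved TRS.

In harmonic analysis such a law is an orbital integral of the heat kernel. Bismut gave a general integral representation for these \cite{Bismut}, and reductions of related problems to ranks one and two occur in the work of Herb \cite{Herb}; we use neither. The removal of an eigenvector and the Pfaffian algebra below are borrowed from the theory of real Gaussian matrices \cite{Gin}. Independence properties like that in Theorem 2(a) were found for other ensembles in \cite{Kostlan}.

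The transfer matrix $M$ maps the amplitudes $(a,b)$ of right- and left-moving waves at the left end of the wire to those, $(a',b')$, at the right end. Put $\sigma=\mathrm{diag}(1_N,-1_N)$. For broken TRS ($\beta=2$), $M$ belongs to $G=U(N,N)$, that is, $M^\dagger\sigma M=\sigma$. For preserved TRS ($\beta=1$), $G$ is the subgroup preserving the real space of vectors $(a,\bar a)$, on which it acts as $Sp(2N,\mathbb R)$. Let $K$ be the group of unitary matrices in $G$. Let $X_i$ be a basis of the Hermitian elements of the Lie algebra of $G$, orthonormal for $\frac12\mathrm{tr}\,XY$. The model is
\begin{equation}\label{model}
dM=\sqrt2\,\sum_iX_iM\circ dB_i(t),\qquad M|_{t=0}\ \mbox{Haar distributed on }K,
\end{equation}
with independent standard Brownian motions $B_i$. In physical units $t=L/2\xi$, where $L$ is the length, $\xi=(\beta N+2-\beta)\ell$ the localization length and $\ell$ the mean free path \cite{Been}. We fix $t>0$ and write $\langle\cdot\rangle_N$ for the average over $N$-channel wires. The density of $M$ is the heat kernel of $G/K$; it is smooth and invariant under left and right multiplication by $K$.

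The $2N$ eigenvalues $z_j$ of $M$ are almost surely distinct, and the spectrum is invariant under $z\to1/\bar z$. For $\beta=1$ they also come in pairs $z,1/z$, and we describe them by the $N$ numbers $x_j=z_j+1/z_j$.

The scattering matrix $S$ maps $(a,b')$ to $(a',b)$. We define the phase shifts $\theta_j(\phi)$, $j=1,\dots,2N$, at flux $\phi$ as the eigenphases of $e^{-i\phi\sigma}S$. Writing out the components, one sees that
\begin{equation}\label{dual}
\theta\mbox{ is a phase shift at flux }\phi\iff e^{i\phi}\mbox{ is an eigenvalue of }e^{-i\theta\sigma}M .
\end{equation}
The eigenvalues $e^{i\phi}$ of $M$ on the unit circle thus give the fluxes at which a phase shift vanishes, so that the ring has a level at the given energy. They also label the Bloch waves of the periodically repeated wire. We denote their number by $n_B$.

All results are expressed through
$$
\gamma_t(\kappa)=(4\pi t)^{-1/2}e^{-\kappa^2/4t},\qquad r_n=\erfc(n\sqrt t).
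$$
We shall see that for one channel and $\beta=1$ the variable $x=\mathrm{tr}\,M$ has the even density $\nu_t$ given by
\begin{equation}\label{nu}
\nu_t(2\cosh\kappa)=\frac{e^{-t}}2\gamma_t(\kappa),\qquad
\nu_t(2\cos\alpha)=\frac{e^{-t}}\pi\sum_{n=1,3,5,\dots}e^{tn^2}r_n\sin n\alpha
\end{equation}
for $\kappa>0$ and $0<\alpha<\pi$. The coefficients decrease and are $O(1/n)$, so the series converges boundedly. A one-channel matrix with $\beta=2$ is one with $\beta=1$ times an independent uniform phase.

\medskip
{\bf Theorem 1.} {\it In the model (\ref{model}), let $N\ge1$ and let $F$ be a bounded measurable symmetric function of the eigenvalues. All wires below have the same $t$.

(a) For $\beta=2$, take $N$ independent one-channel wires and pool their eigenvalues $z_i,z_i'$. Then
\begin{equation}\label{main2}
\langle F\rangle_N=\frac1{Z_N}\Big\langle F\prod_{i<j}\frac{(z_i-z_j)(z_i-z_j')(z_i'-z_j)(z_i'-z_j')}{z_iz_i'z_jz_j'}\Big\rangle,\qquad
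Z_N=N!\,e^{t\sum_{l=1}^N[(2l-1)^2-1]} .
\end{equation}

(b) For $\beta=1$, take $m=\lfloor N/2\rfloor$ independent two-channel wires, with variables $(x_1,x_2),(x_3,x_4),\dots$. If $N$ is odd, add an independent one-channel wire with variable $x_N$. Then
\begin{equation}\label{main1}
\langle F\rangle_N=\frac1{Z_N}\Big\langle F\,{\prod_{i<j}}'(x_j-x_i)\Big\rangle,\qquad
Z_N=m!\,e^{t[\sum_{l=1}^Nl^2-3m-N]},
\end{equation}
where the product runs over indices belonging to different wires.}
\medskip

The proof has three steps: 1) we average all symmetric polynomials; 2) we show that removing an eigenvalue off the unit circle leaves a wire with fewer channels; 3) we show that these two properties determine the law, and that the right-hand sides have both. The first two steps also give the one- and two-channel laws.

1) Let $\Pi$ be an irreducible finite-dimensional representation of $GL(2N,\mathbb C)$ or $Sp(2N,\mathbb C)$. By (\ref{model}), $\langle\Pi(M)\rangle_N$ equals $\exp[t\sum_i\Pi(X_i)^2]$ times the projector on the $K$-fixed vectors. On these vectors $\sum_i\Pi(X_i)^2$ is the Casimir operator. By the Cartan--Helgason theorem \cite{Helg}, the fixed vectors form a line if the highest weight satisfies $\lambda_j=-\lambda_{2N+1-j}$ ($\beta=2$), or has only even parts ($\beta=1$). Otherwise there are none.

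We insert Weyl's character formula and the Casimir eigenvalue. For $\beta=2$ and integers $n_1>\dots>n_{2N}$ this gives
\begin{equation}\label{char2}
\Big\langle\frac{\det[z_i^{n_j}]}{\det[z_i^{N+1-j}]}\Big\rangle_N=
\begin{cases}e^{t\sum_{j=1}^N[(2n_j-1)^2-(2j-1)^2]}&\mbox{if all }n_j+n_{2N+1-j}=1,\\0&\mbox{otherwise.}\end{cases}
\end{equation}
For $\beta=1$ define polynomials $u_n$ by $u_n(2\cosh\kappa)=e^{-tn^2}\sinh n\kappa/\sinh\kappa$. For $1\le n_1<\dots<n_N$ we get
\begin{equation}\label{char1}
\Big\langle\frac{\det[u_{n_j}(x_i)]}{\det[u_j(x_i)]}\Big\rangle_N=
\begin{cases}1&\mbox{if all }n_j\equiv j\pmod 2,\\0&\mbox{otherwise.}\end{cases}
\end{equation}

2) Call a subspace null if the form preserved by $G$ (Hermitian or symplectic) vanishes on it. Fix a null subspace $W_0$ of dimension $d$ and let $P$ be its stabilizer. For each null subspace $W$ of that dimension choose $k=k(W)\in K$ with $kW_0=W$, piecewise smoothly. Every $M$ is uniquely of the form $kp$ with $p\in P$. Let $A$ and $M'$ be the maps induced by $p$ on $W_0$ and on $W_0^\perp/W_0$, where $\perp$ refers to the preserved form. We need three cases, each with an exponent $q$:
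$$
\mbox{a complex line, }q=2N-1;\qquad\mbox{a real line, }q=N;\qquad\mbox{a real plane, }q=N-\tfrac12 .
$$

We use the standard descent of the heat kernel to a Levi subgroup \cite{Helg,AO}. On functions of $(A,M')$ the Laplacian equals $|\det A|^{-q}(\Delta_A+\Delta_{M'}-dq^2)|\det A|^q$. Hence $A$ and $M'$ are independent, and $M'$ is a DMPK matrix with $N-d$ channels and the same $t$. The law of $A$ is the heat kernel law on $GL(W_0)$ multiplied by $e^{-tdq^2}|\det A|^q$. By the Gaussian decay of the heat kernel, this is an identity between continuous densities.

The heat kernel law on $GL(W_0)$ does not depend on $N$. For a line, $A=z$ has a uniform phase or sign, and $\kappa=\ln|z|$ has density $\gamma_t$. For a plane, $A=e^\kappa B$, where $\kappa$ has density $\gamma_{t/2}$ and is independent of $B$. With probability $\frac12$, $B$ is a one-channel matrix at time $t/2$; otherwise $\det B=-1$.

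Now compare $(W,p)\mapsto kp$ with the map $(W,p)\mapsto kpk^{-1}$. The preimages of $M$ under the second map correspond to its invariant null subspaces. The density of $M$ has the same value at $kp$ and at $kpk^{-1}$. With $Y=k^{-1}dk$, the two differentials $k^{-1}(dM\,M^{-1})k$ are
$$
Y+dp\,p^{-1}\qquad\mbox{and}\qquad Y-pYp^{-1}+dp\,p^{-1}.
$$
Modulo the Lie algebra of $P$, $Y$ runs over the tangent space at $W_0$ to the manifold of null subspaces. So the Jacobians differ by the factor $J=|\det(1-p_*)|$, where $p_*$ is the action of $p$ on that tangent space. If $\Phi$ depends on the spectra of $M$ on $W$ and on $W^\perp/W$, the area formula gives
\begin{equation}\label{area}
\Big\langle\sum_{W:\,MW=W}\Phi\Big\rangle_N=\langle J\,\Phi(A,M')\rangle .
\end{equation}
The tangent space contains $\mathrm{Hom}(W_0,W_0^\perp/W_0)$, and the quotient is the space of Hermitian or symmetric forms on $W_0$. In the three cases, with nonreal eigenvalues $z,\bar z$ of $A$ in the last, $J$ is therefore
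$$
\big|1-|z|^{-2}\big|\,|\det(1-M'/z)|^2,\qquad |1-z^{-2}|\,|\det(1-M'/z)|,\qquad
\big|1-|z|^{-2}\big|\,|1-z^{-2}|^2\,|\det(1-M'/z)|^2 .
$$

An invariant line or plane belonging to eigenvalues with $|z|>1$ is automatically null. Let $\Phi$ be a function of the selected eigenvalue and of the spectrum that remains when it is removed together with its partners. For $\beta=2$, with $z=e^{\kappa+i\alpha}$, eq.~(\ref{area}) becomes
\begin{equation}\label{R2}
\Big\langle\sum_{|z_j|>1}\Phi\Big\rangle_N=e^{-t(2N-1)^2}\int_0^\infty\! d\kappa\,2\sinh\kappa\,\gamma_t(\kappa)\int_0^{2\pi}\!\frac{d\alpha}{2\pi}\,
\big\langle|z|^{2-2N}|\det(z-M')|^2\,\Phi\big\rangle_{N-1}.
\end{equation}
For $\beta=1$ we use $z^{N-d}\det(1-M'/z)=\prod_j(x-x_j')$ and find
\begin{align}
\Big\langle\sum_{x_j>2}\Phi\Big\rangle_N&=e^{-t(N^2-1)}\int_2^\infty dx\,\nu_t(x)\,\Big\langle\Phi\prod_j|x-x_j'|\Big\rangle_{N-1},\label{R1}\\
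\Big\langle\sum_{\mathrm{Im}\,x_j>0}\Phi\Big\rangle_N&=e^{-t[N^2+(N-1)^2-5]}\int\mu(dx)\,\Big\langle\Phi\prod_j|x-x_j'|^2\Big\rangle_{N-2}.\label{Rc}
\end{align}
Here $\nu_t$ is the first expression in (\ref{nu}). With $x=2\cosh(\kappa+i\alpha)$, $\kappa>0$, $0<\alpha<\pi$, the measure $\mu$ is
$$
\mu(dx)=8e^{-9t/2}\gamma_{t/2}(\kappa)\,\nu_{t/2}(2\cos\alpha)\,\sinh\kappa\,\sin\alpha\,|\sinh(\kappa+i\alpha)|^2\,d\kappa\,d\alpha .
$$
Points $x<-2$ are covered by the symmetry $M\to-M$.

For $N=1$, eq.~(\ref{R1}) proves the first half of (\ref{nu}). It implies
\begin{equation}\label{erf}
2e^tu_n(x)\nu_t(x)\,dx=[\gamma_t(\kappa-2nt)-\gamma_t(\kappa+2nt)]\,d\kappa\quad(x=2\cosh\kappa),\qquad
2e^t\int_2^\infty u_n\nu_t\,dx=1-r_n .
\end{equation}
By (\ref{char1}), $e^t\langle u_n\rangle_1$ is $1$ for odd $n$ and $0$ for even $n$. The interval $[-2,2]$ thus contributes $r_n$ to it for odd $n$, and $0$ for even $n$. These are the moments of the second expression in (\ref{nu}), which is thereby proved. In the same way (\ref{R1}) and (\ref{Rc}) give the two-channel law outside the square $[-2,2]^2$, and (\ref{char1}) then gives all its moments on the square.

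3) We use induction on $N$; the claim is trivial for $N\le1$, and for $N=2$ if $\beta=1$. The right-hand sides of (\ref{main2}) and (\ref{main1}) define signed measures on spectra, with finite moments. Suppose that they obey the relations of steps 1) and 2). Take for $\Phi$ a test function of the whole spectrum divided by the number of terms in the sum. Step 2) and the induction hypothesis then show that they agree with the true law on all spectra having a point off the unit circle. The difference of the two measures therefore lives on a compact torus, or on $[-2,2]^N$. By step 1) it annihilates all symmetric Laurent polynomials. It vanishes by the Stone--Weierstrass theorem. It remains to verify the relations.

We begin with those of step 2). In (\ref{main2}) a point $z$ with $|z|>1$ comes from one of the $N$ wires and has the partner $1/\bar z$. The remaining set $\{y\}$ is invariant under $y\to1/\bar y$. The factors involving that wire therefore multiply to $|z|^{2-2N}\prod_y|z-y|^2$. Since $NZ_{N-1}/Z_N=e^{-t[(2N-1)^2-1]}$, eq.~(\ref{R2}) follows from its case $N=1$.

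In (\ref{main1}) the order of the wires is immaterial, because any two of them contribute an even number of factors. A nonreal pair comes from one of the $m$ two-channel wires. Thus (\ref{Rc}) follows from $mZ_{N-2}/Z_N=e^{-t[N^2+(N-1)^2-5]}$.

For the uniqueness argument we need (\ref{R1}) only when $\Phi$ selects the largest real point $x>2$. Then $\prod|x-x_j'|=\prod(x-x_j')$. If $x$ comes from a two-channel wire, then by the case $N=2$ of (\ref{R1}) it and its partner $y$ have the density $e^{-3t}\nu_t(x)\nu_t(y)(x-y)$. For even $N$, the point $y$ now plays the part of the one-channel wire, and (\ref{R1}) follows from $me^{-3t}Z_{N-1}/Z_N=e^{-t(N^2-1)}$. For odd $N$, let $y'$ be the point of the one-channel wire. The contribution just described is $(x-y)(x-y')(y-y')$ times an expression symmetric in $y,y'$, so it integrates to zero. There remains the case in which $x$ comes from the one-channel wire. It gives (\ref{R1}), since now $Z_{N-1}/Z_N=e^{-t(N^2-1)}$. Both sides of (\ref{main1}) are invariant under $x_j\to-x_j$, which covers $x<-2$.

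To verify step 1), note that the weight in (\ref{main2}) is $\det[z^{N+1-j}]/\prod_i(z_i-z_i')$. The weight in (\ref{main1}) is likewise a Vandermonde determinant divided by $\prod_i(x_{2i}-x_{2i-1})$. Expanding a determinant along pairs of rows, as in de Bruijn's formula \cite{dB}, we find that the two signed measures satisfy
\begin{align}
\Big\langle\frac{\det[f_j(z_i)]}{\det[z_i^{N+1-j}]}\Big\rangle_N&=\frac{\Pf[\omega_2(f_i,f_j)]}{\prod_{l=1}^Ne^{t(2l-1)^2}},&
\omega_2(f,h)&=e^t\Big\langle\frac{f(z)h(z')-f(z')h(z)}{z-z'}\Big\rangle_1,\label{Pf2}\\
\Big\langle\frac{\det[f_j(x_i)]}{\det[u_j(x_i)]}\Big\rangle_N&=\Pf[\omega_1(f_i,f_j)],&
\omega_1(f,h)&=e^{5t}\Big\langle\frac{f(x_1)h(x_2)-f(x_2)h(x_1)}{x_2-x_1}\Big\rangle_2 .\label{Pf1}
\end{align}
For odd $N$ the matrix in (\ref{Pf1}) is bordered by a last column $e^t\langle f_i\rangle_1$ and the corresponding row.

By (\ref{char2}) for one channel, $\omega_2(z^n,z^{n'})$ with $n>n'$ equals $e^{t(2n-1)^2}$ if $n+n'=1$, and vanishes otherwise. This gives (\ref{char2}) for all $N$.

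By (\ref{char1}) for two channels, $\omega_1(u_n,u_{n'})$ with $n<n'$ equals $1$ if $n$ is odd and $n'$ is even, and vanishes otherwise. The border acts as an even index larger than all others. If two neighboring indices have equal parity, their rows coincide. If the first index is even, its row is zero. In the remaining case the parities alternate, starting with odd; the second row then has a single nonzero entry, and the Pfaffian is $1$ by induction. This parity rule is (\ref{char1}), and Theorem 1 is proved. In particular, (\ref{Pf2}) and (\ref{Pf1}) hold for the true averages.

Let us now extract the parametric correlations for broken TRS. Let $R_k$ be the $k$-point correlation function of the set of fluxes in $[0,2\pi)$ at which a phase shift vanishes. Symbolically, at distinct fluxes,
$$
R_k(\phi_1,\dots,\phi_k)=\Big\langle\prod_{i=1}^k\sum_j\delta\big(\theta_j(\phi_i)\big)\,|\theta_j'(\phi_i)|\Big\rangle_N .
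$$
Put $m_l=l-\frac12$, $c_l=e^{t(2l-1)^2}$ and $p_l=\erfc\big((2l-1)\sqrt t\big)$.

\medskip
{\bf Theorem 2.} {\it Consider the model (\ref{model}) with $\beta=2$.

(a) The $N$ largest of the numbers $\ln|z_j|$ are distributed, as an unordered collection, like $N$ independent variables $\kappa_1,\dots,\kappa_N$. The variable $\kappa_l$ vanishes with probability $p_l$, and has the density $\gamma_t(\kappa-4m_lt)-\gamma_t(\kappa+4m_lt)$ on $\kappa>0$. In particular
\begin{equation}\label{bern}
\langle\zeta^{n_B/2}\rangle_N=\prod_{l=1}^N(1-p_l+p_l\zeta).
\end{equation}

(b) For every $k\ge1$,
\begin{equation}\label{Rk}
R_k=\Pf\left[\begin{pmatrix}{\cal D}&{\cal S}\\-{\cal S}&-{\cal I}\end{pmatrix}(\phi_i-\phi_j)\right]_{i,j=1}^k,
\end{equation}
where}
$$
{\cal S}(\phi)=\frac1\pi\sum_{l=1}^Np_l\cos m_l\phi,\qquad
{\cal D}(\phi)=\frac1\pi\sum_{l=1}^N\frac{\sin m_l\phi}{c_l},\qquad
{\cal I}(\phi)=\frac1\pi\sum_{l=1}^\infty c_lp_l\,(1-p_l\mathbf 1_{l\le N})\sin m_l\phi .
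$$

For the proof take $f_j=w(z)z^{N+1-j}$ in (\ref{Pf2}), so that the left-hand side is $\langle\prod_iw(z_i)\rangle_N$. Suppose first that $w=h(|\ln|z||)^{1/2}$ with bounded $h\ge0$. The uniform phase of the one-channel matrix removes all entries of the Pfaffian except those pairing $z^l$ with $z^{1-l}$. The result is
$$
\prod_{l=1}^Ne^t\int h\,u_{2l-1}\,\nu_t\,dx ,
$$
with $h$ evaluated at $\kappa$ for $|x|=2\cosh\kappa$ and at $0$ for $|x|\le2$. By (\ref{erf}) and the moments found after it, this is $\prod_l\langle h(\kappa_l)\rangle$. That proves (a).

For (b) let $w=1+h$, with $h$ supported on the unit circle. The left-hand side is then the generating functional of the $R_k$. On the circle we write the powers $z^{N+1-j}$ as $z^{1/2}e^{im\phi}$, with $m=\pm m_l$ and $l\le N$. By (\ref{nu}), pairs of points on the circle contribute to $\omega_2(z^{1/2}f,z^{1/2}\tilde f)$ the amount
$$
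\iint f(\phi)\,\epsilon(\phi-\phi')\,\tilde f(\phi')\,d\phi\,d\phi',\qquad
\epsilon(\phi)=\frac1{2\pi^2i}\sum_{l=1}^\infty c_lp_l\sin m_l\phi .
$$
Represent the Pfaffian as a Gaussian integral over anticommuting variables $\chi_m$. At $h=0$ its weight is $\exp\sum_{l\le N}c_l\chi_{m_l}\chi_{-m_l}$. With $\psi(\phi)=\sum_m\chi_me^{im\phi}$, the function $h$ adds to the exponent
$$
\int h\psi\,(\epsilon*\psi)+\frac12\int h\psi\,(\epsilon*h\psi).
$$
The exponential of the second term is the Wick average of $\exp\int h\psi\eta$, where $\eta$ is an anticommuting field with contraction $-\epsilon$. Hence $R_k$ is the Wick average of $\prod_i\psi(\phi_i)\bar\psi(\phi_i)$, where
$$
\bar\psi=\eta+\epsilon*\psi=\eta-\frac1{2\pi}\sum_{l\le N}c_lp_l\big(\chi_{m_l}e^{im_l\phi}-\chi_{-m_l}e^{-im_l\phi}\big).
$$
The contraction of $\chi_{m_l}\chi_{-m_l}$ is $1/c_l$. Those of $\psi(\phi)\psi(0)$, $\psi(\phi)\bar\psi(0)$ and $\bar\psi(\phi)\bar\psi(0)$ are therefore $2\pi i{\cal D}$, ${\cal S}$ and $-{\cal I}/2\pi i$. The factors $2\pi i$ cancel in every pairing, and (\ref{Rk}) follows.

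To pass to the levels $E_n(\phi)$ of the ring we need $M$ as a function of energy. We assume that: (i) $M(E)$ is real analytic and has the law (\ref{model}) for each $E$; (ii) its law as a function is invariant under $M\to e^{i\alpha\sigma}M$; (iii) the Wigner--Smith matrix $-iS^\dagger\partial_ES$ is positive definite.

All three hold if one adds $iE\sigma M\,dt$ to the right-hand side of (\ref{model}), which gives a Dirac operator with white-noise backscattering. Indeed, the new term is removed by the rotation $e^{iEt\sigma}$, which is central in $K$, and the Wigner--Smith form is the squared norm of the wave inside the wire.

For $\beta=2$ define the mean absolute velocity $v$, in units of $\Delta$, by the first equation below. For $\beta=1$ define the Thouless conductance $g_T=\pi\langle|E_n''(0)|\rangle/\Delta$, normalized as in \cite{BHMM}, by the second. Both are required for all test functions $h\ge0$:
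$$
\Big\langle\int_0^{2\pi}\!\frac{d\phi}{2\pi}\sum_nh(E_n(\phi))\,|E_n'(\phi)|\Big\rangle=v\int h\,dE,\qquad
\pi\Big\langle\sum_nh(E_n(0))\,|E_n''(0)|\Big\rangle=g_T\int h\,dE .
$$

{\bf Theorem 3.} {\it Under (i)--(iii), for all $N\ge1$ and $t>0$,
\begin{align}
v&=\frac1\pi\sum_{l=1}^N\erfc\big((2l-1)\sqrt t\big)&&(\beta=2),\label{v}\\
g_T&=\frac12\sqrt{\frac\pi t}\,\sum_{n=1}^N\Big[n\,e^{-tn^2}\erfc\big((n-1)\sqrt t\big)-(n-1)\,e^{-t(n-1)^2}\erfc\big(n\sqrt t\big)\Big]&&(\beta=1).\label{gT}
\end{align}
Uniformly in $N$,}
\begin{equation}\label{asym}
g_T=\frac1{2t}-\frac16+O\big(t+t^{-1}e^{-N^2t}\big)\quad(t\le1),\qquad
g_T=\frac12\sqrt{\frac\pi t}\,e^{-t}\big[1+O(e^{-4t})\big]\quad(t\ge1).
\end{equation}

For (\ref{v}), change variables from $\phi$ to $E$ along each level. Almost every energy is crossed $n_B$ times. So $v=\langle n_B\rangle_N/2\pi$, which is given by (\ref{bern}).

For (\ref{gT}) we first eliminate the delay times. The discriminant of $S$ is an analytic function on $G$, and it is nonzero for a generic direct sum of one-channel wires. Almost surely, then, the phase shifts at $\phi=0$ are distinct outside a discrete set of energies. Consider
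$$
D(\theta,\phi)=e^{-iN\phi}\det(e^{i\phi}-e^{-i\theta\sigma}M)=\prod_j(2\cos\phi-x_j),
$$
where the $x_j$ now belong to $e^{-i\theta\sigma}M$. This is a trigonometric polynomial of degree $N$ in $\theta$, so by (\ref{dual}) the $2N$ distinct phase shifts are simple zeros. It is even in $\phi$. Hence $\theta_j'(0)=0$ and
\begin{equation}\label{curv}
|\theta_j''(0)|=\frac{2\prod_i|2-x_i'|}{|\partial_\theta D|},
\end{equation}
where the $x_i'$ are the $N-1$ variables left after removing the one equal to $2$.

At a level, $E_n''=-\theta_j''/\tau_j$, where $\tau_j=\partial_E\theta_j>0$ is the phaseshift time of \cite{FS}. By (ii) we may add a uniform random constant to all phase shifts. The levels then avoid the discrete set above, and the branch $\theta_j$ produces them with density $\tau_j/2\pi$. The delay time cancels, leaving a quantity at fixed energy:
\begin{equation}\label{fixed}
g_T=\frac12\Big\langle\sum_j|\theta_j''(0)|\Big\rangle_N .
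\end{equation}

We evaluate it by a variant of (\ref{area}). Let $W_0$ be the real line spanned by a unit vector $e$, and let $P_1$ be the subgroup fixing $e$. The preimages of $M$ under $(\theta,W,p)\mapsto e^{i\theta\sigma}kpk^{-1}$, with $p\in P_1$, correspond to its phase shifts. Compare this with $(\kappa,W,p)\mapsto k\exp(\kappa H)p$ at $\kappa=0$, where $H$ is a generator with $He=e$. Applying the two differentials to $e$ removes the Lie algebra of $P_1$ and leaves
$$
i\sigma e\,d\theta+(1-p)Ye\qquad\mbox{and}\qquad e\,d\kappa+Ye,
$$
with $Ye$ running over the Euclidean orthogonal complement of $e$. The ratio of the Jacobians is thus the absolute determinant of $1-p$ with its zero column $(1-p)e$ replaced by $i\sigma e$. This is $|\partial_\theta D|$, which cancels the denominator in (\ref{curv}).

By step 2), the density of $\kappa$ at $0$, jointly with the event $A>0$, is $\frac12e^{-tN^2}\gamma_t(0)$. The integral over $\theta$ gives $2\pi$. Therefore
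\begin{equation}\label{edge}
g_T=\pi e^{-tN^2}\gamma_t(0)\Big\langle\prod_i|2-x_i'|\Big\rangle_{N-1}=2\pi\lim_{x\downarrow2}\rho(x).
\end{equation}
Here $\rho$ is the mean density of the $x_j$ on $x>2$, and the last equality is (\ref{R1}).

To find $\rho$, put $f_j=(1+\varepsilon h)u_j$ in (\ref{Pf1}), with $h$ supported on $x>2$, and differentiate at $\varepsilon=0$. By the parity rule, deleting two indices leaves a Pfaffian equal to $1$ if they are neighbors and to $0$ otherwise. Thus
$$
\int h\rho\,dx=\sum_{n=1}^{N-1}\big[\omega_1(hu_n,u_{n+1})-\omega_1(hu_{n+1},u_n)\big]+\mathbf 1_{N\,\rm odd}\,e^t\langle hu_N\rangle_1 .
$$
By (\ref{R1}) for two channels,
$$
\omega_1(hf,u_n)=e^t\int hf\,\Psi_n\,\nu_t\,dx,\qquad \Psi_n(x)=e^t\int\mathrm{sgn}(y-x)\,u_n(y)\,\nu_t(y)\,dy ,
$$
and (\ref{erf}) gives $\Psi_n(2)=\mathbf 1_{n\,\rm even}-r_n$. For either parity of $N$ the terms with indicators telescope to $u_1(2)$. Since $u_0=0$ and $r_0=1$, we obtain
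$$
\lim_{x\downarrow2}\rho(x)=\frac{\gamma_t(0)}2\sum_{n=1}^N\big[u_n(2)\,r_{n-1}-u_{n-1}(2)\,r_n\big],\qquad u_n(2)=ne^{-tn^2}.
$$
Together with (\ref{edge}) this proves (\ref{gT}).

For $t\ge1$ the first term of the sum is $e^{-t}$ and the rest is $O(e^{-5t})$, because $r_n\le e^{-tn^2}$. For $t\le1$ rewrite the sum as $\sum_{n\le N}u_n(2)(r_{n-1}-r_{n+1})+u_N(2)r_{N+1}$. With $y=n\sqrt t$, Taylor's formula gives
$$
u_n(2)(r_{n-1}-r_{n+1})=\frac4{\sqrt\pi}\,ye^{-2y^2}\Big[1+\frac t3(2y^2-1)\Big]+O(t^2e^{-y^2}).
$$
Replacing $N$ by $\infty$ changes the sum by $O(t^{-1/2}e^{-N^2t})$. By the Euler--Maclaurin formula,
$$
\sqrt t\sum_{n\ge1}ye^{-2y^2}=\frac14-\frac t{12}+O(t^2),\qquad \sqrt t\sum_{n\ge1}y(2y^2-1)e^{-2y^2}=O(t).
$$
This gives (\ref{asym}) and completes the proof of Theorem 3.

It is instructive to compare $g_T$ with the Landauer conductance $g$ of the same wire. For $\beta=1$ one has $1/2t=(N+1)\ell/L$. Let $N\to\infty$ at fixed $L/\ell$. Then (\ref{asym}) gives $g_T/N\to\ell/L$, while it is known that $\langle g\rangle/N\to\ell/(\ell+L)$ \cite{Ohm}. Consequently
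\begin{equation}\label{Th}
g_T=\frac{\langle g\rangle}{1-\langle g\rangle/N}\,[1+o(1)] .
\end{equation}
This is the Thouless relation with the contact resistance subtracted, in the form observed numerically in \cite{BHMM}.

Beyond the leading order the two conductances differ. In a thick wire, $N\to\infty$ at fixed $t$, the known expansion is $\langle g\rangle=1/2t-\frac13+\dots$ \cite{Been,Z}. The weak localization correction to $g_T$ is thus half of that to $\langle g\rangle$. In the localized regime $\langle g\rangle\propto t^{-3/2}e^{-t}$ \cite{Z}, so the two have the same exponential rate, but their ratio $g_T/\langle g\rangle$ grows like $L/\xi$.

For broken TRS, a Riemann sum in (\ref{bern}) gives $\langle n_B\rangle\sim2(N\ell/\pi L)^{1/2}$ when $t\to0$ and $N^2t\to\infty$, which is the square-root law. At any $N$ and $t$, a given energy lies in a gap of the periodically repeated wire with probability exactly $\prod_{l=1}^N\mathrm{erf}\big((2l-1)\sqrt t\big)$.

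In conclusion, the eigenvalues of the DMPK transfer matrix have an explicit Pfaffian law, with broken as well as with preserved TRS. It yields the flux correlations (\ref{Rk}) and the level responses (\ref{v}) and (\ref{gT}) at every length, from the ballistic to the localized regime. The delay times cancel only from the first absolute moments of the level derivatives, and we have not obtained the full distributions of those derivatives. That problem, the correlations between different phase shifts at equal flux, and the symplectic class are not treated here.

\end{document}
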